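# Optimal Locality-Sensitive Binary Codes and an Isoperimetric Inequality for Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how short a binary code can be if the codes of two vectors must reveal whether the vectors are similar. Pairs with kernel value at least $1-\epsilon$ must be accepted with high probability, and pairs with kernel value at most $1/2$ with probability at most $1/N$. For the Gaussian kernel, the optimal length is $(1+\rho)\log_2N$ with $\rho=\Theta(\sqrt{\epsilon\log(1/\epsilon)})$, and no shift-invariant kernel requires a larger order. For the Laplacian kernel, $\rho=\Theta(\epsilon\log(1/\epsilon))$. The same quantities give the optimal exponent for the number of probes when a short code is used as a hash key. The lower bounds allow arbitrary encoders and comparison rules, and follow from two new dimension-free entropy inequalities. We also show that thresholding the Hamming distance cannot reach the Gaussian optimum, whatever the encoder.

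## 1 Introduction

Similarity-preserving binary codes serve two purposes. They compress a database so that its points can be compared without the original vectors. They also act as memory addresses, so that a query can be answered by probing a few addresses related to its own code [17, 18]. Raginsky and Lazebnik [14] obtained distribution-free codes for shift-invariant kernels by thresholding the random Fourier features of Rahimi and Recht [15], and showed that $O(\log N)$ bits suffice for $N$ points. They did not ask how good such a code could possibly be. Merely telling $N$ points apart takes $\log_2N$ bits, so the cost of preserving similarity is the *redundancy* $\rho$ in a length of $(1+\rho)\log_2N$. We will see that it also governs the search time, which is $N^{\Theta(\rho)}$.

This paper determines the optimal redundancy, up to absolute constants, for the Gaussian and Laplacian kernels. In terms of a large ratio $c$ between the distances of far and near pairs, it is

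$$\Theta\big(\sqrt{\log c}\,/c\big)\ \text{ in }\ell_2,\qquad \Theta\big((\log c)/c\big)\ \text{ in }\ell_1 .$$

The optimal exponents of data-independent locality-sensitive hashing are $1/c^2$ and $1/c$, respectively [12]. Near-linear-space search with access to the raw query achieves the same orders [2]. Thus the quadratic advantage of Euclidean space shrinks to a factor of $\sqrt{\log c}$ once both points are represented by short codes. The reason is our main technical result. If $X,Y$ are standard Gaussian vectors with correlation $\cos\theta$, where $0<\theta<1$, then every finite-valued function $F$, in every dimension, satisfies

$$H(F(Y)\mid F(X))\ \ge\ \frac{\theta\sqrt{\ln(1/\theta)}}{10\pi}\,H(F(X)),\tag{1}$$

and the dependence on $\theta$ is optimal. We also prove an analogue on the binary cube, with the asymptotically sharp constant.

The information shared by two separately compressed sources has been studied in distributed testing [7], pattern recognition [19] and the double-sided information bottleneck [3]. The best earlier bound we know for arbitrary codes is the strong data processing inequality [1, 6], which gives $\sin^2\theta$ as the coefficient in (1). That bound is tight when one side is uncompressed [16], so an improvement must exploit the compression of both. On the cube, Pichler, Piantanida and Matz [13] showed that coordinates maximize the mutual information between two one-bit functions. We show that coordinates remain optimal, to first order at small noise, for any number of bits. Our construction combines known ingredients: random Fourier features, hashing to the largest of several Gaussian projections [4], and linear compression in the manner of Körner and Marton [9].

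## 2 Optimal codes for shift-invariant kernels

Let $K(x-y)$ be a continuous, real, positive definite kernel on $\mathbb R^D$ with $K(0)=1$. By Bochner's theorem, $K(s)=\mathbb E\cos(\omega\cdot s)$ for $\omega$ drawn from a probability measure $P_K$. The Gaussian kernel is $e^{-\gamma\|s\|^2/2}$ and the Laplacian kernel is $e^{-\gamma\|s\|_1}$. We call a pair *near* if $K(x-y)\ge1-\epsilon$ and *far* if $K(x-y)\le1/2$. Throughout, $\epsilon$ is below a sufficiently small absolute constant, all maps are measurable, $\log$ is to base 2, and $H_2$ is the binary entropy function in bits.

**Definition 2.1** *An $(N,\eta)$-code of length $n$ is a jointly random map $F:\mathbb R^D\to\{0,1\}^n$ and test $\mathcal T\subset\{0,1\}^n\times\{0,1\}^n$ such that*

$$\mathbb P\{(F(x),F(y))\in\mathcal T\}\ \ge1-\eta\ \text{ for every near pair},\qquad \le1/N\ \text{ for every far pair}.$$

*It uses $P$ probes if, for each $b$, at most $P$ strings $a$ satisfy $(a,b)\in\mathcal T$.*

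Suppose that $N$ points are stored in a table indexed by $F$. A query that inspects its $P$ addresses then finds each neighbor with probability at least $1-\eta$, and meets at most one far point on average.

**From random Fourier features to random symbols.** We begin with large alphabets rather than bits. Say that two standard Gaussian vectors $X,Y$ are *at angle* $\theta\in[0,\pi]$ if they are jointly Gaussian with $\mathbb E\,XY^{\mathsf T}=(\cos\theta) I$.

**Lemma 2.2** *If $U,V\in\mathbb R^k$ are at angle $\theta$ and $r=\cos\theta\ge0$, then*

$$\mathbb P\{\arg\max U\ne\arg\max V\}\le\sqrt{\pi(1-r)\ln k},\qquad \mathbb P\{\arg\max U=\arg\max V\}\le k^{-\frac{1-r}{1+r}}.$$

**Proof:** The first bound uses the Maurey–Pisier rotation argument. Let $f_a(u)=e^{\beta u_a}/\sum_be^{\beta u_b}$, and let $Q$ be the Jacobian of $f$. The rows of $Q$ sum to zero and its off-diagonal entries are nonpositive, so row $a$ has norm at most $\sqrt2\,Q_{aa}$. Write $V=U\cos\theta+U'\sin\theta$, with $U'$ an independent copy of $U$. Along the path $U\cos\varphi+U'\sin\varphi$, position and velocity are independent standard Gaussians. With Gaussian integration by parts, this gives

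$$\mathbb E\|f(U)-f(V)\|_1\le\frac{2\theta}{\sqrt\pi}\,\mathbb E\operatorname{tr}Q(U)=\frac{2\theta}{\sqrt\pi}\,\mathbb E\langle U,f(U)\rangle\le\frac{2\theta}{\sqrt\pi}\sqrt{2\ln k}.$$

As $\beta\to\infty$, the left side tends to twice the probability of disagreement. Now use $\theta\le\pi\sqrt{(1-r)/2}$.

Gaussian hypercontractivity gives $\mathbb P\{U\in E,V\in E\}\le\mathbb P\{U\in E\}^{2/(1+r)}$ for every set $E$ [11]. Summing over the $k$ cells of $\arg\max$ proves the second bound. $\blacksquare$

**Lemma 2.3** *There is a random map $\sigma:\mathbb R^D\to\{1,\dots,k\}$ that separates each near pair with probability at most $p$ and agrees on each far pair with probability at most $q$, where*

$$k=\lceil1/\epsilon\rceil,\qquad p=\sqrt{2\epsilon\ln k},\qquad q=2k^{-1/11}.$$

*For the Laplacian kernel one can instead take $k=2$, $p=\epsilon/2$ and $q=3/4$.*

**Proof:** Let $\ell=\lceil7\ln k\rceil$. Draw independent $\omega_1,\dots,\omega_\ell\sim P_K$ and standard normal $z_{aj},z'_{aj}$, and put

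$$g_a(x)=\frac{z_{a0}}{\sqrt2}+\frac1{\sqrt{2\ell}}\sum_{j=1}^\ell\big(z_{aj}\cos\omega_j\cdot x+z'_{aj}\sin\omega_j\cdot x\big),\qquad\sigma(x)=\arg\max_{a\le k}g_a(x).$$

Given the frequencies, Lemma 2.2 applies with $r=(1+\hat K)/2$, where $\hat K=\ell^{-1}\sum_j\cos\omega_j\cdot(x-y)$. For a near pair, $\mathbb E(1-r)\le\epsilon/2$, and Jensen's inequality gives the bound $p$. For a far pair, Hoeffding's inequality gives $\mathbb P\{\hat K>2/3\}\le e^{-\ell/72}\le k^{-1/11}$. Outside this event $r\le5/6$, so the symbols agree with probability at most $k^{-1/11}$.

For the Laplacian kernel, place independent Poisson processes of rate $\gamma/2$ on the coordinate axes. Count the points between $0$ and $x_j$ on each axis $j$, and let $\sigma(x)$ record the parity of the total. Then $\mathbb P\{\sigma(x)\ne\sigma(y)\}=(1-K(x-y))/2$. This is a continuous form of the parity sketch of [10]. $\blacksquare$

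**From symbols to binary strings.** We give each symbol a random key and add the keys modulo 2. Two codes are then compared with one XOR and one look-up in a fixed list.

**Theorem 2.4** *Let $\eta>0$ and $N\ge N_0(\epsilon,\eta)$. Every kernel $K$, in every dimension, has an $(N,\eta)$-code with*

$$n\le(1+\rho)\log N+4,\qquad P\le3N^\rho,\qquad\rho=C\sqrt{\epsilon\log(1/\epsilon)},$$

*where $C$ is an absolute constant. For the Laplacian kernel one can take $\rho=C\epsilon\log(1/\epsilon)$.*

**Proof:** Take $k,p,q$ from Lemma 2.3 and set

$$\lambda=H_2(2p)+4p\log k,\qquad m=\Big\lceil\frac{2\log 2N}{\log(1/q)}\Big\rceil,\qquad n=\lceil\lambda m+\log2N\rceil.$$

For small $\epsilon$ we have $p\le1/8$ and $\lambda\le\min\{1,\frac14\log(1/q)\}$. Draw independent copies $\sigma_1,\dots,\sigma_m$ of $\sigma$ and independent uniform keys $R_{i,a}\in\{0,1\}^n$, and define

$$F(x)=\bigoplus_{i=1}^mR_{i,\sigma_i(x)}.$$

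Accept a pair if $F(x)\oplus F(y)$ equals some expression $\bigoplus_{i\in I}(R_{i,a_i}\oplus R_{i,b_i})$ with $|I|\le2pm$. There are at most $2^{\lambda m}$ such expressions, so $P\le2^{\lambda m}$.

A near pair is missed only if more than $2pm$ of its symbols differ. By the Chernoff bound this has probability at most $e^{-pm/3}$, which is below $\eta$ for large $N$.

A far pair has at most $2pm$ differing symbols with probability at most $2^{\lambda m}q^{3m/4}\le q^{m/2}\le1/(2N)$. If more symbols differ, then each listed expression omits an index $i$ with $\sigma_i(x)\ne\sigma_i(y)$. That expression therefore equals $F(x)\oplus F(y)$ with probability $2^{-n}$ over the keys. The union bound adds at most $2^{\lambda m-n}\le1/(2N)$.

Finally, $\lambda m\le\rho_0\log N+3/2$ with $\rho_0=2\lambda/\log(1/q)$. This is $O(p)$ in the general case and $O(\epsilon\log(1/\epsilon))$ in the Laplacian case. $\blacksquare$

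**An isoperimetric inequality for entropy.** We turn to the proof of (1), with entropies measured in nats. Fix a finite-valued function $F$ on $\mathbb R^D$, and write

$$d(\theta)=H(F(Y)\mid F(X))\qquad\text{for }X,Y\text{ at angle }\theta .$$

The first lemma adapts the subadditivity of rotation sensitivity, due to Kindler and O'Donnell [8].

**Lemma 2.5** *For $0<\theta\le\pi/2$ and $0\le\varphi\le\pi$, we have $d(\varphi)\le2\lceil\varphi/(2\theta)\rceil\,d(\theta)$.*

**Proof:** Let $X_1,X_2,X_3$ be independent standard Gaussian vectors, and put $X_u=\sum_ju_jX_j$ for $u$ on the unit sphere of $\mathbb R^3$. This correspondence preserves angles. Divide an arc of length $\varphi$ into $\lceil\varphi/(2\theta)\rceil$ equal pieces. For each piece, some point of the sphere is at angle exactly $\theta$ from both endpoints. Apply $H(A''\mid A)\le H(A''\mid A')+H(A'\mid A)$ along the resulting chain. $\blacksquare$

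Taking $\varphi=\pi/2$ already gives (1) without the logarithmic factor. To gain that factor, we observe the input at all resolutions. Let $M,W$ be independent standard Gaussian vectors and put

$$Y_s=\sqrt{1-s}\,M+\sqrt s\,W,\qquad0<s\le1 .$$

Given $Y_s$, the vector $M$ has covariance $sI$.

We use the identity of Guo, Shamai and Verdú [5]: for any square-integrable vector $V$ independent of $W$, the derivative of $I(V;\sqrt u\,V+W)$ in $u$ is half the minimum mean-square error of estimating $V$ from $\sqrt u\,V+W$. Suppose that $A,B$ are finite-valued and $W$ is independent of $(M,A,B)$. Then $I(B;Y_s\mid A)=I(M;Y_s\mid A)-I(M;Y_s\mid A,B)$. Applying the identity to both terms, with $u=(1-s)/s$, gives

$$\frac{d}{ds}H(B\mid A,Y_s)=\frac1{2s^2}\,\mathbb E\big\|\mathbb E[M\mid Y_s,A,B]-\mathbb E[M\mid Y_s,A]\big\|^2.\tag{2}$$

Define $h(s)=H(F(M)\mid Y_s)$. Then $h(1)=H(F(M))$, and (2) with constant $A$ gives

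$$h'(s)=\frac1{2s^2}\,\mathbb E\big\|\mathbb E[M\mid Y_s,F(M)]-\mathbb E[M\mid Y_s]\big\|^2.\tag{3}$$

The next lemma is the main step. It bounds the contribution of all coarser resolutions by the behavior of $F$ at a single fine one.

**Lemma 2.6** *If $\tau=\sin^2\alpha$ with $0<\alpha<\pi/2$, then*

$$\tau\int_\tau^1h'(t)^2\,dt\le2\,h(\tau)\,d(2\alpha).$$

**Proof:** Let $Z$ be a standard Gaussian vector independent of $(M,W)$, and put

$$X_\pm=\sqrt{1-\tau}\,M\pm\sqrt\tau\,Z,\qquad A=F(X_-),\qquad B=F(X_+).$$

Then $H(B\mid A)=d(2\alpha)$ and $H(A\mid M)=H(B\mid M)=h(\tau)$. Replacing $Z$ by $-Z$ exchanges $A$ and $B$. Fix $s$, and let

$$t=\tau+(1-\tau)s,\qquad m_A=\mathbb E[M\mid Y_s,A],\qquad m_B=\mathbb E[M\mid Y_s,B].$$

We compute $\mathbb E\langle m_B-m_A,Z\rangle$ exactly, and then bound it from above.

The pair $(X_+,Y_s)$ has the same law as $(M,Y_t)$. By (3), the vector $w=\mathbb E[X_+\mid Y_s,B]-\mathbb E[X_+\mid Y_s]$ therefore satisfies $\mathbb E\|w\|^2=2t^2h'(t)$. Given $Y_s$, the vector $X_+$ has covariance $tI$, and its cross-covariances with $M$ and $Z$ are $s\sqrt{1-\tau}\,I$ and $\sqrt\tau\,I$. Since $B$ is a function of $X_+$, Gaussian regression yields

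$$m_B=\mathbb E[M\mid Y_s]+\frac{s\sqrt{1-\tau}}t\,w,\qquad\mathbb E[Z\mid Y_s,B]=\frac{\sqrt\tau}t\,w.$$

As $\mathbb E[w\mid Y_s]=0$, we get $\mathbb E\langle m_B,Z\rangle=2s\sqrt{\tau(1-\tau)}\,h'(t)$. By symmetry,

$$\mathbb E\langle m_B-m_A,Z\rangle=4s\sqrt{\tau(1-\tau)}\,h'(t).\tag{4}$$

The difference $m_B-m_A$ is a function of $(M,W,A,B)$, and $W$ is independent of $(M,Z)$. So $Z$ may be replaced in (4) by $v=\mathbb E[Z\mid M,A,B]$. A distribution with mean $v$ has relative entropy at least $\|v\|^2/2$ with respect to the standard Gaussian. Hence

$$\mathbb E\|v\|^2\le2I(Z;M,A,B)=2H(A,B\mid M)\le4h(\tau).\tag{5}$$

Comparing both $m_A$ and $m_B$ with $\mathbb E[M\mid Y_s,A,B]$, and using symmetry and (2), we also have

$$\mathbb E\|m_B-m_A\|^2\le8s^2\,\frac d{ds}H(B\mid A,Y_s).\tag{6}$$

By Cauchy–Schwarz, (4)–(6) give

$$\tau(1-\tau)\,h'(t)^2\le2h(\tau)\,\frac d{ds}H(B\mid A,Y_s).$$

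Integrate over $0<s<1$, using $dt=(1-\tau)\,ds$ and $0\le H(B\mid A,Y_s)\le H(B\mid A)$. $\blacksquare$

**Theorem 2.7** *Inequality (1) holds for every finite-valued $F$ on $\mathbb R^D$ and every $0<\theta<1$. As $\theta\to0$, it is optimal up to the constant.*

**Proof:** Assume $h(1)>0$ and set $\Lambda=2\pi d(\theta)/\theta$. Let $\tau=\sin^2\alpha$ with $\theta\le\alpha<\pi/2$. For $\varphi\le2\alpha$, Lemma 2.5 gives

$$d(\varphi)\le4(\alpha/\theta)\,d(\theta)\le\Lambda\sqrt\tau.$$

Moreover, $h(\tau)\le H(F(M)\mid F(Y_\tau))=d(\alpha)$. Thus $h(\tau)$ and $d(2\alpha)$ are both at most $\Lambda\sqrt\tau$.

As in the usual proof of Hardy's inequality, expanding $(h'-h/(2t))^2\ge0$ shows that

$$h'^2\ge\frac12\Big(\frac{h^2}t\Big)'+\frac{h^2}{4t^2}.$$

Integrating from $\tau$ to $1$ and applying Lemma 2.6, we obtain

$$S(\tau):=\frac{h(1)^2}2+\int_\tau^1\frac{h(t)^2}{4t^2}\,dt\ \le\ \frac{2h(\tau)d(2\alpha)}\tau+\frac{h(\tau)^2}{2\tau}\ \le\ \frac{5\Lambda h(\tau)}{2\sqrt\tau}.$$

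Consequently

$$\Big(\frac1S\Big)'(\tau)=\frac{h(\tau)^2}{4\tau^2S(\tau)^2}\ge\frac1{25\Lambda^2\tau}.$$

A second integration, from $\sin^2\theta$ to $1$, gives

$$\frac2{h(1)^2}\ge\frac{2\ln(1/\sin\theta)}{25\Lambda^2}.$$

Therefore $\Lambda\ge\frac15h(1)\sqrt{\ln(1/\theta)}$, which is (1).

For optimality, take $F=\arg\max$ on $\mathbb R^k$ with $k=\lceil1/\theta\rceil$. Its entropy is $\ln k$. By Lemma 2.2 and Fano's inequality, $d(\theta)=O(\theta(\ln k)^{3/2})$. $\blacksquare$

**The binary cube.** For the Laplacian kernel we need a discrete counterpart. The proof again correlates the noise with the difference of two conditional means.

**Theorem 2.8** *Let $X$ be uniform on $\{-1,1\}^D$, and obtain $Y$ by flipping its coordinates independently with probability $\delta$. For any functions $A=F(X)$ and $B=G(Y)$,*

$$\max\{H(A\mid B),H(B\mid A)\}\ge(1-o(1))\,\delta\log(1/\delta)\,I(A;B),$$

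*where the $o(1)$ term depends only on $\delta$ and vanishes as $\delta\to0$. The identity maps show that the constant 1 is optimal.*

**Proof:** Let $\Delta$ be the left side, in nats. Write $Y_i=X_i(1-2\xi_i)$ with $\xi_i\sim\mathrm{Bernoulli}(\delta)$, and put

$$a_i=\mathbb E[X_i\mid X_{<i},A],\qquad b_i=\mathbb E[X_i\mid X_{<i},B],\qquad p_i=\mathbb E[\xi_i\mid X,B].$$

Compare $a_i$ and $b_i$ with $\mathbb E[X_i\mid X_{<i},A,B]$. Pinsker's inequality and the chain rule give

$$\sum_i\mathbb E(a_i-b_i)^2\le4I(X;B\mid A)+4I(X;A\mid B)\le8\Delta.\tag{7}$$

Write $\mathrm{kl}$ for binary relative entropy. The $\xi_i$ are independent of each other and of $X$, so

$$\sum_i\mathbb E\,\mathrm{kl}(p_i\|\delta)\le I(\xi;X,B)=H(B\mid X)\le\Delta.\tag{8}$$

A sign with mean $b$ has relative entropy $\sum_{j\ge1}b^{2j}/(2j(2j-1))\le b^2\ln2$ with respect to a fair sign. Hence

$$I(A;B)\le I(X;B)\le\ln2\sum_i\mathbb Eb_i^2 .$$

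Next, $\xi_i$ is independent of $X$, and it is also independent of $(Y,X_{<i})$. The first fact gives $\mathbb E[(\xi_i-\delta)X_ia_i]=0$. The second gives

$$\mathbb E[(\xi_i-\delta)X_ib_i]=-2\delta(1-\delta)\,\mathbb E[Y_ib_i],\qquad\mathbb Eb_i^2=(1-2\delta)\,\mathbb E[Y_ib_i].$$

Since $X_i(a_i-b_i)$ is a function of $(X,B)$, it follows that

$$\frac{2\delta}{\ln2}\,I(A;B)\le\sum_i\mathbb E\big[(p_i-\delta)X_i(a_i-b_i)\big].\tag{9}$$

Split this sum at $u=(\ln(1/\delta))^{-4}$, which lies in $(e\delta,1)$ for small $\delta$. If $p_i\le u$, then $(p_i-\delta)^2\le2u\,\mathrm{kl}(p_i\|\delta)$. By (7), (8) and Cauchy–Schwarz, these terms contribute at most $4\Delta\sqrt u$. If $p_i>u$, then $\mathrm{kl}(p_i\|\delta)\ge p_i(\ln(u/\delta)-1)$. Since $|a_i-b_i|\le2$, these terms contribute at most $2\Delta/(\ln(u/\delta)-1)$. The right side of (9) is therefore at most $(2+o(1))\Delta/\ln(1/\delta)$. $\blacksquare$

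**Analysis of optimality.** We can now match Theorem 2.4.

**Theorem 2.9** *Consider either of the following cases:*

- *the Gaussian kernel, with $D\ge34\ln N$ and $\rho=\frac1{45}\sqrt{\epsilon\ln(1/\epsilon)}$;*
- *the Laplacian kernel, with $D\ge34\epsilon^{-1}\ln N$ and $\rho=\frac15\epsilon\log(1/\epsilon)$.*

*With $J=(1-\eta)\log N-3$, every $(N,\eta)$-code satisfies*

$$n\ge(1+\rho)J,\qquad\log P\ge\rho J-(\eta+1/N)\,n-1 .$$

**Proof:** In each case we draw a correlated pair that is near with probability at least $1-1/N$. An independent pair with the same marginals will be far with probability at least $1-1/N$.

For the Gaussian kernel, take $X,Y$ at angle $\theta=\sqrt\epsilon$ and divide both by $\sqrt{\gamma D}$. The kernel value has the law of $\exp(-(1-\cos\theta)\chi_D^2/D)$, so the pair is near unless $\chi_D^2>2D$. An independent pair is far unless $\chi_D^2<D\ln2$. By the Chernoff bound, each exception has probability at most $e^{-D/34}$.

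For the Laplacian kernel, take $X,Y$ from Theorem 2.8 with $\delta=\epsilon/4$ and divide both by $\gamma D$. The kernel value is $\exp(-2d_H(X,Y)/D)$, where $d_H$ is the Hamming distance. The two exceptions have probabilities at most $e^{-\epsilon D/12}$ and $e^{-D/34}$.

Let $A,B$ be the codes of the correlated points. Measure entropies in bits and condition them on $(F,\mathcal T)$. The test accepts the correlated pair with probability at least $1-\eta-1/N$, and the independent pair with probability at most $2/N$. Data processing for relative entropy gives

$$I(A;B)\ge(1-\eta-1/N)\log(N/2)-1\ge J.$$

By symmetry, $H(A\mid B)=H(B\mid A)$. Applying Theorem 2.7 or 2.8 to each realization of $F$, we get $H(A\mid B)\ge\rho I(A;B)$. The first claim follows from $n\ge I(A;B)+H(A\mid B)$. The second follows from Fano's inequality for lists, $H(A\mid B)\le1+\log P+(\eta+1/N)n$. $\blacksquare$

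Let $N\to\infty$ and then $\eta\to0$. Theorems 2.4 and 2.9 show that the optimal redundancy in high dimension is

$$\Theta\big(\sqrt{\epsilon\log(1/\epsilon)}\big)\ \text{ (Gaussian)},\qquad\Theta\big(\epsilon\log(1/\epsilon)\big)\ \text{ (Laplacian)}.$$

Among codes of length $O(\log N)$, the optimal probe exponent $\log P/\log N$ has the same order, and one code attains both optima. Substituting $\epsilon=1-2^{-1/c^2}$ and $\epsilon=1-2^{-1/c}$, respectively, gives the formulas in the introduction.

The lower bound uses only error probabilities averaged over one data distribution. It therefore also covers codes learned from that distribution, provided training is independent of the points being compared.

A separate $n$-bit encoder $G$ for queries does not change the order of the redundancy. For Gaussian $X,X',Y$ pairwise at angle $\theta$,

$$d(\theta)\le H(F(X')\mid G(Y))+H(G(Y)\mid F(X)).$$

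This inequality, or Theorem 2.8 on the cube, gives $2n\ge H(A)+H(B)\ge(2+\rho)J$.

## 3 Comparison with Hamming-distance codes

The codes of [14, 17, 18] are compared by Hamming distance. For the Gaussian kernel, each bit of the code in [14] differs between two points with probability at most $4/\pi^2$, independently across bits. With any Hamming threshold, that code therefore needs at least $1.33\log N$ bits, however small $\epsilon$ is. One might hope that a better encoder would reach the optimum of Section 2 with the same comparison rule. It cannot: the redundancy is always larger by a factor of order at least $\sqrt{\log(1/\epsilon)}$.

**Theorem 3.1** *Let $K$ be the Gaussian kernel, $D\ge34\ln N$ and $\eta\le\sqrt\epsilon/100$. If an $(N,\eta)$-code accepts exactly when $d_H(F(x),F(y))\le r$, for a nonrandom $r$, then as $N\to\infty$,*

$$n\ge\big(1+H_2(\sqrt\epsilon/104)-o(1)\big)\log N.$$

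*In particular, its redundancy is $\Omega(\sqrt\epsilon\,\log(1/\epsilon))$.*

**Proof:** We may assume $n\le\frac32\log N$. Use the Gaussian data from Theorem 2.9, and let $e(\varphi)$ be the expected Hamming distance between codes of points at angle $\varphi$.

For large $N$, we have $H(A)\ge J\ge n/2$. A bit with mean $u$ has entropy at most $2\sqrt{u(1-u)}$, so Jensen's inequality gives $e(\pi/2)\ge n/8$. The proof of Lemma 2.5 applies to $e$ as well, and yields $e(\theta)\ge\theta n/(8\pi)$ for $\theta=\sqrt\epsilon$. On the other hand, $e(\theta)\le r+(\eta+1/N)n$. Thus $r\ge\theta n/52$ for large $N$.

Let $\mathcal B(z)$ be the Hamming ball of radius $\lfloor r/2\rfloor$ about $z$, and let $V$ be its cardinality. For independent, identically distributed strings $A,A'$, Cauchy–Schwarz gives

$$V\,\mathbb P\{d_H(A,A')\le r\}\ge\mathbb E|\mathcal B(A)\cap\mathcal B(A')|=\sum_z\mathbb P\{A\in\mathcal B(z)\}^2\ge V^22^{-n}.$$

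Averaging over $F$, we find $2/N\ge V2^{-n}$. The claim follows because $\log V\ge n(H_2(\theta/104)-o(1))$. $\blacksquare$

These comparisons are asymptotic, and we have not tested the construction on data. The leading constants of the optimal redundancies remain undetermined, as does the best constant in (1). Our lower bounds also need the miss probability $\eta$ to be small compared with $\rho$, and we do not know whether they persist for every fixed $\eta<1$.

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 4(6), 1976.

[2] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, 2017.

[3] M. Dikshtein, O. Ordentlich, and S. Shamai. The double-sided information bottleneck function. *Entropy*, 24(9), 2022.

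[4] K. Eshghi and S. Rajaram. Locality sensitive hash functions based on concomitant rank order statistics. In *KDD*, 2008.

[5] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51(4), 2005.

[6] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[7] T. S. Han. Hypothesis testing with multiterminal data compression. *IEEE Trans. Inf. Theory*, 33(6), 1987.

[8] G. Kindler and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. In *CCC*, 2012.

[9] J. Körner and K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory*, 25(2), 1979.

[10] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 30(2), 2000.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

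[12] R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality sensitive hashing (except when $q$ is tiny). arXiv:0912.0250, 2009.

[13] G. Pichler, P. Piantanida, and G. Matz. Dictator functions maximize mutual information. *Ann. Appl. Probab.*, 28(5), 2018.

[14] M. Raginsky and S. Lazebnik. Locality-sensitive binary codes from shift-invariant kernels. In *NIPS*, 2009.

[15] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[16] K. R. Sahasranand and H. Tyagi. Communication complexity of distributed high dimensional correlation testing. arXiv:2005.10571, 2020.

[17] R. Salakhutdinov and G. Hinton. Semantic hashing. In *SIGIR Workshop on Information Retrieval and Applications of Graphical Models*, 2007.

[18] Y. Weiss, A. Torralba, and R. Fergus. Spectral hashing. In *NIPS*, 2008.

[19] M. B. Westover and J. A. O'Sullivan. Achievable rates for pattern recognition. *IEEE Trans. Inf. Theory*, 54(1), 2008.
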